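# On uniform improvements of Bayes factor functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta, Guha, Shudde and Johnson (2025) recommend inverse-moment and inverse gamma priors for Bayes factor functions, in part because they can give higher expected posterior probabilities to both true null and true alternative hypotheses. In that comparison each prior generates its own data. We ask how far a prior can be improved when the true effect is held fixed, assuming equal prior odds and, in two-sided tests, symmetric priors. For $z$ and $\chi^2$ tests, an exact identity shows that no prior improves on another at all effect sizes. For $t$ and $F$ tests, a prior with a positive density can be improved if and only if an explicit sequence is not a moment sequence. The Jeffreys–Zellner–Siow prior and $g$-priors can never be improved. Inverse-moment priors can be improved when their shape parameter is large enough, and for every shape and scale in one-sided $t$ tests whose degrees of freedom are divisible by four. Finally, consider a $z$ or $\chi^2$ test and a fixed prior whose positive density has tail $C\lambda^{-\nu-1}$. If a loss of $\varepsilon$ is tolerated at other effect sizes, the largest gain on a fixed interval of effects is asymptotic, as $\varepsilon\to0$, to an explicit constant times $\{\log(1/\varepsilon)\}^{-\nu/2}$.

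## 1 Introduction

A Bayes factor function (BFF) reports the Bayes factor based on a test statistic across a family of alternative priors (Johnson, 2005; Johnson, Pramanik and Shudde, 2023). The family itself must still be chosen. Datta et al. (2025) compare families through the discrepancy $\mathrm{D_{EP}}$ of Wagenmakers and Grasman (2025). This is the expected posterior probability of the true hypothesis, and it takes the same value under the null and under the alternative. They find that the inverse-moment priors of Johnson and Rossell (2010), and their inverse gamma counterparts, compare favorably with the Jeffreys–Zellner–Siow (JZS) prior (Rouder et al., 2009) and other defaults. Datta (2025) uses the same criterion for partial correlations.

When one prior is replaced by another in $\mathrm{D_{EP}}$, the distribution of the true effect changes as well. An investigator who changes priors does not change the effect under study. We therefore ask whether a prior can do at least as well as another under the null hypothesis and also at every fixed nonzero effect.

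The answer is known for related criteria. For the expected weight of evidence, Gibbs' inequality rules out such an improvement. For the probability that the Bayes factor exceeds a threshold, one prior can be best at all nonzero effects, as in uniformly most powerful Bayesian tests (Johnson, 2013; Nikooienejad and Johnson, 2021). Consonni, Forster and La Rocca (2013) and Salomond (2018) discuss the cost of particular non-local priors at small effects.

Expected posterior probability corresponds to absolute error loss, which is not a proper scoring rule. Under this loss the Bayes rules are zero–one tests (Hwang et al., 1992), and a posterior probability is dominated by the Neyman–Pearson test of the same size. The usual admissibility argument therefore does not say whether one posterior probability can dominate another. We know of no earlier treatment of that question, and its answer turns out to depend on the test.

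The article is organized as follows:

- Section 2 defines the tests and the notion of improvement.
- Section 3 shows that no prior can be improved in $z$ and $\chi^2$ tests. It gives the criterion for $t$ and $F$ tests and verifies it for the JZS prior and $g$-priors.
- Section 4 obtains improvements of non-local priors in $t$ and $F$ tests. It also finds the sharp size of approximate improvements in $z$ and $\chi^2$ tests.
- Section 5 gives examples, and Section 6 discusses limitations.

## 2 Construction of expected posterior probability curves

We test $H_0:\lambda=0$ against $H_1:\lambda\sim\pi$, where the prior $\pi$ is a probability measure on $[0,\infty)$ and each hypothesis has prior probability $1/2$. Each statistic is replaced by an increasing function $y$ of it, as in the following table. We write $N=k+m$, with $k=1$ in one-sided tests.

| Test | Statistic | $y$ | Range of $y$ | $p$ | $R$ |
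|---|---|---|---|---|---|
| one-sided $z$ | $z\sim N(\lambda,1)$ | $z$ | $\mathbb R$ | 1 | $1$ |
| $\chi^2$ | $h\sim\chi^2_k(\lambda^2)$ | $h$ | $(0,\infty)$ | 2 | $1$ |
| one-sided $t$ | $t\sim T_m(\lambda)$ | $t/\sqrt{m+t^2}$ | $(-1,1)$ | 1 | $\chi_N$ |
| $F$ | $f\sim F_{k,m}(\lambda^2)$ | $kf/(m+kf)$ | $(0,1)$ | 2 | $\chi_N$ |

Two-sided $z$ and $t$ tests with symmetric priors are the $\chi^2_1$ and $F_{1,m}$ tests. The inverse-moment prior has density
$$
\frac{2\tau^{\nu/2}}{\Gamma(\nu/2)}\,\lambda^{-\nu-1}e^{-\tau/\lambda^2},\qquad \lambda>0 .
$$
It is the same as an $IG(\nu/2,\tau)$ prior on the noncentrality parameter $\lambda^2$, so we treat the two families together.

When $p=1$, let $x=y$ and $U=1$. When $p=2$, let $x\in\mathbb R^k$ satisfy $|x|^2=y$ and let $U$ be uniform on the unit sphere, independently of $R$. Conditioning the Gaussian likelihood ratio on $y$ shows that the likelihood ratio of $y$ is
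$$
L_\lambda(y)=e^{-\lambda^2/2}\,E\,e^{\lambda R\,U\cdot x}=e^{-\lambda^2/2}\sum_{j\ge0}c_j\lambda^{pj}y^j,\qquad c_0=1,\ c_j>0. \tag{1}
$$
For the one-sided $t$ test, $c_j=ER^j/j!$. For the $F$ test, $c_j=(N/2)_j/\{2^j(k/2)_j\,j!\}$, where $(\cdot)_j$ is the rising factorial.

The Bayes factor and the expected posterior probability of $H_0$ are
$$
B_\pi=\int L_\lambda\,\pi(d\lambda),\qquad a_\pi(\lambda)=E_\lambda\Big[\frac1{1+B_\pi}\Big].
$$
The function $a_\pi$ is continuous. In this notation the equality of Wagenmakers and Grasman reads $\mathrm{D_{EP}}=a_\pi(0)=1-\int a_\pi\,d\pi$.

We say that a prior $\rho\ne\pi$ *improves* on $\pi$ if
$$
a_\rho(0)\ge a_\pi(0)\qquad\text{and}\qquad a_\rho(\lambda)\le a_\pi(\lambda)\quad\text{for all }\lambda>0. \tag{2}
$$
The improvement is *strict* if the second inequality is strict for every $\lambda>0$. Continuity forces equality at $\lambda=0$. A strict improvement therefore has the same $\mathrm{D_{EP}}$ as $\pi$ and gives a true alternative a higher expected posterior probability at every effect size.

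## 3 Comparisons of priors at fixed effect sizes

For $z$ and $\chi^2$ tests, let $U'$ be an independent copy of $U$ and define
$$
(\pi\star\pi)(A)=\iint E\big[e^{uu'U\cdot U'}\,1\{|uU+u'U'|\in A\}\big]\,\pi(du)\,\pi(du'),\qquad
\mu_\pi=\delta_0+2\pi+\pi\star\pi . \tag{3}
$$
The operation $\star$ is the radial convolution of Kingman (1963), with the weight that appears in Gaussian second-moment calculations (Ingster and Suslina, 2003). The measure $\mu_\pi$ is finite on bounded sets.

**Theorem 3.1 ($z$ and $\chi^2$ tests).** *For any priors $\pi$ and $\rho$,*
$$
\int a_\pi\,d\mu_\pi=2,\qquad \int a_\rho\,d\mu_\pi=2+E_0\Big[\frac{(B_\rho-B_\pi)^2}{1+B_\rho}\Big]. \tag{4}
$$
*If $\rho\neq\pi$, then $a_\rho-a_\pi$ takes both signs on $(0,\infty)$. In particular, no prior improves on another.*

The measure $\mu_\pi$ thus sets the rate at which a gain at one effect size must be paid for at another. The proof uses the fact that a product of two Gaussian likelihood ratios is a positive mixture of likelihood ratios. For $t$ and $F$ tests this fails, and the outcome depends on the prior. Define $s_0,s_1,\dots$ by
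$$
\{1+B_\pi(y)\}^2=\sum_{j\ge0}c_js_jy^j,
$$
and consider the condition
$$
s_j=\int_{[0,\infty)}\lambda^{p(j-1)}\,\zeta(d\lambda)\quad\text{for all } j\ge1,\ \text{for some finite measure }\zeta\ge0 . \tag{5}
$$
It says that $(s_j)_{j\ge1}$ is a Stieltjes moment sequence.

**Theorem 3.2 ($t$ and $F$ tests).** *If (5) holds, no prior improves on $\pi$. If (5) fails and $\pi$ has a positive density on $(0,\infty)$, then some prior $\rho$ strictly improves on $\pi$. The ratio $d\rho/d\pi$ can be taken to be a step function with values in $[1/2,2]$.*

Here and below, step functions have finitely many jumps. Many default priors satisfy (5).

**Theorem 3.3 (JZS, $g$ and low-order moment priors).** *In a $t$ or $F$ test, let $\pi$ be the law of $\sigma S$, where $S\sim\chi_d$ and $\sigma>0$ is any independent random variable. If $0<d\le\max(k,N/2)$, no prior improves on $\pi$.*

Taking $d=1$ covers the normal, Cauchy and squared-Cauchy priors. Taking $d=k$ covers all mixtures of $g$-priors, including the JZS prior. Neither case restricts the degrees of freedom. A normal-moment prior of order $r$ has $d=2r+1$, and is covered in a $t$ test when $m\ge4r+1$.

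Proofs of all theorems are given in the Supplementary Material.

## 4 Improvements of inverse-moment and inverse gamma priors

### 4.1 Strict improvements in $t$ and $F$ tests

By a *non-local prior of shape $d$ and mode $\lambda_1$* we mean either the inverse-moment prior with $\nu=d$ or the law of $\sigma\chi_d$ with constant $\sigma$ and $d>1$. In both cases the scale is chosen so that the density of $\lambda$ has its mode at $\lambda_1>0$. The second family consists of normal-moment and gamma priors.

**Theorem 4.1 ($t$ and $F$ tests).** *The prior $\pi$ can be strictly improved in each of the following cases.*

*(a) The test is a one-sided $t$ test with $m$ divisible by 4, and $\pi$ has a positive density with $\int\lambda^{-2m-3}\,d\pi<\infty$. This includes every inverse-moment prior.*

*(b) The test is any $t$ or $F$ test, and $\pi$ is a non-local prior of mode $\lambda_1$ and shape $d\ge d_0$, where $d_0$ depends on $k$, $m$ and $\lambda_1$.*

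*(c) The test is any $t$ or $F$ test, $\kappa>1$, and $\pi$ is a non-local prior of shape $d\ge\kappa N$ and mode $\lambda_1\le\omega_0\sqrt N$, with $m\ge m_0$. Here $m_0$ and $\omega_0>0$ depend only on $k$ and $\kappa$.*

By part (c), the bound $d\le N/2$ in Theorem 3.3 is asymptotically sharp within a factor of two. The improved Bayes factor lies between $B_\pi/2$ and $2B_\pi$, so it keeps the null convergence rates proved by Datta et al. (2025).

### 4.2 Approximate improvements in $z$ and $\chi^2$ tests

Theorem 3.1 allows a gain to be paid for by a much smaller loss. To measure this, fix a compact interval $I\subset(0,\infty)$ of positive length. One choice is $[0.2\sqrt n,0.8\sqrt n]$, the range of small to large standardized effects in a sample of fixed size $n$. Define
$$
G(\varepsilon)=\sup_\rho\ \min_{\lambda\in I}\{a_\pi(\lambda)-a_\rho(\lambda)\},
$$
where the supremum is over all priors with $a_\rho(0)\ge a_\pi(0)$ and $a_\rho(\lambda)\le a_\pi(\lambda)+\varepsilon$ for all $\lambda>0$.

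**Theorem 4.2 ($z$ and $\chi^2$ tests).** *Let $\pi$ be a fixed prior with a positive density satisfying $\pi(\lambda)\sim C\lambda^{-\nu-1}$ as $\lambda\to\infty$, where $C,\nu>0$. Then, as $\varepsilon\to0$,*
$$
G(\varepsilon)\sim\frac{C}{\nu\,\mu_\pi(I)}\,\Big(\log\frac1\varepsilon\Big)^{-\nu/2}. \tag{6}
$$
*The same holds if $\rho$ must also satisfy $a_\rho\le\max(a_\pi,\varepsilon)$.*

For an inverse-moment prior, $C/\nu=\tau^{\nu/2}/\Gamma(1+\nu/2)$. Cauchy priors have $\nu=1$. The attainable gain is eventually larger than every positive power of the tolerated loss. Moreover, the loss can be confined to effects at which $H_1$ still has expected posterior probability at least $1-\varepsilon$. The construction removes the prior mass above about $\sqrt{\log(1/\varepsilon)}$ and redistributes it.

## 5 Examples

### 5.1 Two-sided $z$ statistics

For a $N(0,\sigma^2)$ prior, $B_\pi^2$ is proportional to $\exp\{\sigma^2z^2/(1+\sigma^2)\}$. It follows that $\pi\star\pi$ has density proportional to $\exp\{\lambda^2(\sigma^2-1)/(4\sigma^2)\}$. When $\sigma>1$ this density grows rapidly, so a tiny loss at large effects can balance a visible gain at moderate ones. A plot over a bounded range can then suggest that another prior is uniformly better, although the curves must cross.

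### 5.2 Two-sample $t$ statistics

Datta et al. (2025) illustrate their method with two samples of size 15, so that $m=28$. By Theorem 3.3, the JZS prior, the normal prior and the normal-moment priors with $r\le6$ cannot be improved at any scale, in either the one-sided or the two-sided test. Since 28 is divisible by 4, every inverse-moment prior can be strictly improved in the one-sided test. This includes the suggested shapes $\nu=1$ and $\nu=9$ at every point of the BFF.

## 6 Discussion

These results do not contradict the $\mathrm{D_{EP}}$ calculations of Datta et al. (2025), but they limit what can be concluded from them. In $z$ and $\chi^2$ tests, no prior has an advantage at all effect sizes, so a preference must reflect which effects matter. In $t$ and $F$ tests, no prior improves on the JZS prior, while some non-local priors can themselves be improved.

Three limitations remain. Theorem 4.1 proves that improvements exist but does not bound their size, which may be very small. For two-sided $t$ tests with $\nu=1$ or $\nu=9$, Theorem 3.2 reduces the question to (5), which we have not decided. Theorem 4.2 holds the prior, and hence the sample size, fixed as $\varepsilon\to0$.

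## Supplementary material

### Preliminary lemmas

We use three standard facts.

**(P1)** For $\lambda>\lambda'\ge0$, the ratio $L_\lambda/L_{\lambda'}$ is strictly increasing in $y$. This is the monotone likelihood ratio property of the normal and noncentral $t$, $\chi^2$ and $F$ families (Lehmann and Romano, 2005, Chapters 3, 6 and 7). Hence $a_\pi$ is non-increasing. Also, $B_\pi$ and the posterior probability under $\pi$ of $\{\lambda>b\}$, $b>0$, are increasing in $y$, strictly so when $\pi$ has a positive density.

**(P2)** If $0<u<u'$, then $\sum_jc_j(us)^j/\sum_jc_j(u's)^j\to0$ as $s\to\infty$. This holds for any entire series with positive coefficients.

**(P3)** A finite measure on $[0,\infty)$ with an exponential moment is determined by its moments.

Since $B_\pi$ is increasing and $E_0B_\pi=1$, it is finite on the range of $y$, and its power series converges there. By (1) and (P3), $B_\pi$ determines $\pi$. For priors $\pi$ and $\rho$, expanding the square gives
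$$
E_0\Big[\frac{(1+B_\pi)^2}{1+B_\rho}\Big]
=E_0\Big[2(1+B_\pi)-(1+B_\rho)+\frac{(B_\pi-B_\rho)^2}{1+B_\rho}\Big]
=2+E_0\Big[\frac{(B_\pi-B_\rho)^2}{1+B_\rho}\Big]. \tag{S1}
$$
We also write
$$
\tilde L_\lambda=\sum_{j\ge1}c_j\lambda^{p(j-1)}y^j,\qquad\text{so that}\qquad L_\lambda=e^{-\lambda^2/2}(1+\lambda^p\tilde L_\lambda).
$$

In Lemmas 1–3 the test is any of the four, $\pi$ has a positive density, and $B=B_\pi$. Let $P_0$ be the null law of $y$, and let $y^*\in\{1,\infty\}$ be the upper end of its range. Put
$$
w=\frac{B}{(1+B)^2},\qquad v(\lambda)=E_\lambda w,\qquad \ell(\lambda)=\min(1,\lambda^p),\qquad \theta(\lambda)=\frac{\max(1,\lambda^p)e^{-\lambda^2/2}}{v(\lambda)} .
$$
Let $Q_\lambda$ denote the probability measure $wL_\lambda\,dP_0/v(\lambda)$, and also expectation under it. Define
$$
\psi_\lambda=\theta(\lambda)\,(\tilde L_\lambda-Q_0\tilde L_\lambda)=\frac1{\ell(\lambda)}\Big\{\frac{L_\lambda}{v(\lambda)}-\frac1{v(0)}\Big\}. \tag{S2}
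$$
The second form holds for $\lambda>0$. The first form and dominated convergence show that $\lambda\mapsto\psi_\lambda$ is continuous from $[0,\infty)$ to $L^2(P_0)$. The second gives $E_0[w|\psi_\lambda|]\le2$ for $\lambda\ge1$. Hence $E_0[w|\psi_\lambda|]$ is bounded on $[0,\infty)$.

For a step function $g$ on $(0,\infty)$, let $\bar g=B^{-1}\int gL_\lambda\,d\pi$ be its posterior mean, and set
$$
Kg(\lambda)=E_0[w\bar g\psi_\lambda],\qquad Mg=\int g\,d\pi-Q_0\bar g .
$$
For $\lambda>0$, $Kg(\lambda)=(Q_\lambda\bar g-Q_0\bar g)/\ell(\lambda)$. Both $K$ and $M$ are linear and vanish on constants. They describe the first-order gain from reweighting $\pi$ by $g$, and its cost in prior mass.

**Lemma 1.** *The function $Kg$ extends continuously to $[0,\infty]$, with $Kg(\infty)=\bar g(y^*)-Q_0\bar g$. The function $g_*=1_{(1,\infty)}$ satisfies $Kg_*>0$ on $[0,\infty]$ and $Mg_*>0$.*

*Proof.* By (P1), $\bar g$ is a difference of bounded monotone functions, so it has a limit $\bar g(y^*)$. For $0<y_1<y_2<y^*$, (P2) gives
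$$
Q_\lambda(y\le y_1)\le\frac{L_\lambda(y_1)}{L_\lambda(y_2)\,Q_0(y\ge y_2)}\to0\qquad(\lambda\to\infty).
$$
This proves the first claim.

The function $\bar g_*$ is strictly increasing, so $Kg_*(\infty)>0$ and $Kg_*(0)=c_1\mathrm{Cov}_{Q_0}(\bar g_*,y)>0$. The probability measures $Q_\lambda$, for $\lambda>0$, and $B\,dP_0$ have strictly increasing densities with respect to $Q_0$. Hence $Q_\lambda\bar g_*>Q_0\bar g_*$ and $\int g_*\,d\pi=E_0[B\bar g_*]>Q_0\bar g_*$. ∎

The next lemma uses a separation argument of the kind found in admissibility theory (Stein, 1955).

**Lemma 2 (Duality).** *Suppose that no step function has both $Kg>0$ on $[0,\infty]$ and $Mg<0$. Let $H\in C[0,\infty]$ with $H(\infty)=0$. Then (5) holds with a measure $\zeta$ for which*
$$
\inf\{Mg: Kg>H\text{ on }[0,\infty]\}=\int \frac H\theta\,d\zeta .
$$

*Proof.* For $\phi\in C[0,\infty]$, let $V(\phi)=\inf\{Mg:Kg>\phi\}$. Large multiples of $g_*$ show that $V<\infty$. If $Kg_1>\phi$ and $Kg_2>-\phi$, the hypothesis gives $Mg_1\ge-Mg_2$, so $V>-\infty$. Thus $V$ is a finite sublinear functional.

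By the Hahn–Banach theorem, some linear functional is bounded above by $V$ and equals $V$ at $H$. Small multiples of $g_*$ show that $V(\phi)\le0$ when $\phi\le0$. The linear functional is therefore positive, and is given by a finite measure $\xi\ge0$ on $[0,\infty]$. Adding small multiples of $g_*$ to $\pm g$ gives $V(\pm Kg)\le\pm Mg$. Hence
$$
\int Kg\,d\xi=Mg\qquad\text{for every step function }g. \tag{S3}
$$

Take $g=1_{(0,b]}$, so that $B\bar g=B_b:=\int_0^bL_\lambda\,d\pi$. Write $\xi_\infty=\xi(\{\infty\})$ and
$$
\Phi=1-\frac1{(1+B)^2}\Big\{\frac{1-\xi_\infty}{v(0)}+\int_{[0,\infty)}\psi_\lambda\,d\xi\Big\}.
$$
Then $E_0[B|\Phi|]<\infty$, and by Fubini's theorem (S3) becomes $E_0[B_b\Phi]=\xi_\infty\bar g(y^*)$.

For $z$ and $\chi^2$ tests, $\bar g(y^*)=0$ by (P2), because $\pi$ has mass beyond $b$. In this case put $\Sigma=\Phi\,dP_0$. For $t$ and $F$ tests, $\bar g(y^*)=B_b(1)/B(1)$, and we put $\Sigma=\Phi\,dP_0-\{\xi_\infty/B(1)\}\delta_1$, with $1/\infty=0$. In all cases $\int B\,d|\Sigma|<\infty$ and $\int B_b\,d\Sigma=0$ for every $b$. Since $\pi$ has a positive density,
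$$
\int L_\lambda\,d|\Sigma|<\infty\quad\text{and}\quad\int L_\lambda\,d\Sigma=0\qquad\text{for almost every }\lambda>0 .
$$

This forces $\Sigma=0$. For $z$ tests this is uniqueness of Laplace transforms. For $\chi^2$ tests the same argument applies after lifting $\Sigma$ to a rotation-invariant measure on $\mathbb R^k$. For $t$ and $F$ tests, $B$ is bounded away from zero, so $\Sigma$ is finite with compact support, and by (1) all its moments vanish. Hence $\Phi=0$ almost everywhere.

The function $\theta(\lambda)Q_0\tilde L_\lambda$ is bounded. Indeed, it is continuous, for $\lambda\ge1$ it equals $1/v(0)-e^{-\lambda^2/2}/v(\lambda)$, and $v(\lambda)\ge e^{-\lambda^2/2}E_0[w\,1\{y\ge0\}]$. Set $\zeta=\theta\,\xi$ on $[0,\infty)$. By (S2), the equation $\Phi=0$ reads
$$
(1+B)^2=\text{constant}+\int\tilde L_\lambda\,d\zeta .
$$
For $y>0$, Tonelli's theorem and comparison of coefficients give (5). Finally, $V(H)=\int H\,d\xi=\int (H/\theta)\,d\zeta$. ∎

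For $0<T\le\infty$, let
$$
\eta(T)=\pi((T,\infty)),\qquad B_T=\int_0^TL_\lambda\,d\pi,\qquad e_T=\frac1{1+B_T}-\frac1{1+B}\in[0,1].
$$
We define $B_\rho$ and $a_\rho$ for a finite measure $\rho$ by the same formulas as for a prior.

**Lemma 3 (Perturbation).** *Let $H\in C[0,\infty]$, and let $\mathcal S$ be a closed line segment of step functions, each with $Kg>H$ on $[0,\infty]$. As $\gamma\downarrow0$, let $T\in(0,\infty]$ and $\Lambda\in[1,\infty]$ vary so that*
$$
\eta(T)=O(\gamma),\qquad E_\lambda e_T\le\gamma^4v(\lambda)\quad\text{for all finite }\lambda\in[0,\Lambda].
$$
*For all small $\gamma$ there is a continuous function $\beta=O(\gamma^2)$ on $\mathcal S$ such that the measures*
$$
\rho_g=\{1+\gamma(g-Q_0\bar g)+\beta(g)\}\,1_{(0,T]}\,\pi
$$
*have the following properties:*

*(i) $a_{\rho_g}(0)=a_\pi(0)$;*

*(ii) $a_\pi(\lambda)-a_{\rho_g}(\lambda)>\gamma H(\lambda)v(\lambda)\ell(\lambda)$ for all finite $\lambda\in(0,\Lambda]$;*

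*(iii) the total mass of $\rho_g$ is continuous in $g$ and equals $1-\eta(T)+\gamma Mg+O(\gamma^2)$.*

*Proof.* All bounds below are uniform on $\mathcal S$. For a constant $|\beta|\le\gamma$, put $q=\gamma(g-Q_0\bar g)+\beta$ and $\rho=(1+q)1_{(0,T]}\pi$. For small $\gamma$ we have $1/2\le1+q\le2$. Without truncation at $T$, the posterior probability of $H_0$ would decrease by
$$
\frac1{1+B}-\frac1{1+B(1+\bar q)}=\frac{w\bar q}{1+\bar qB/(1+B)}=w\bar q+O(\gamma^2)\,w .
$$
Truncation changes this by at most $2(B-B_T)/\{(1+B_T/2)(1+B/2)\}\le8e_T$. Thus
$$
D:=\frac1{1+B}-\frac1{1+B_\rho}=w\bar q+Z,\qquad |Z|\le O(\gamma^2)\,w+8e_T .
$$

It follows that $E_0D=v(0)\{\beta+O(\gamma^2)\}$. This expectation is jointly continuous in $(g,\beta)$ and strictly increasing in $\beta$. It therefore has a unique zero $\beta(g)=O(\gamma^2)$, which is continuous in $g$. This proves (i), and (iii) follows by integration.

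Since $E_0D=0$, (S2) gives
$$
\frac{E_\lambda D}{v(\lambda)\ell(\lambda)}=E_0[D\psi_\lambda]=\gamma Kg(\lambda)+E_0[Z\psi_\lambda].
$$
For $\lambda\le1$ the last term is $O(\gamma^2)$ by the Cauchy–Schwarz inequality, because $E_0e_T^2\le E_0e_T\le\gamma^4$. For $1\le\lambda\le\Lambda$ its absolute value is at most $E_\lambda|Z|/v(\lambda)+E_0|Z|/v(0)=O(\gamma^2)$. By compactness, $Kg-H$ has a positive lower bound on $\mathcal S\times[0,\infty]$. This proves (ii). ∎

### $z$ and $\chi^2$ tests

**Proof of Theorem 3.1.** The vector $uU+u'U'$ is nonnegative when $p=1$ and rotation invariant when $p=2$. Its squared length is $u^2+u'^2+2uu'U\cdot U'$. By (1),
$$
L_uL_{u'}=e^{-(u^2+u'^2)/2}\,E\,e^{(uU+u'U')\cdot x}=E\big[e^{uu'U\cdot U'}L_{|uU+u'U'|}\big].
$$
Integrating over $u$ and $u'$ gives
$$
(1+B_\pi)^2=\int L_\lambda\,d\mu_\pi . \tag{S4}
$$
By Tonelli's theorem, $\int a_\rho\,d\mu_\pi=E_0[(1+B_\pi)^2/(1+B_\rho)]$, so (4) follows from (S1).

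If $a_\rho\le a_\pi$ on $(0,\infty)$, the inequality also holds at zero by continuity. Then (4) forces $B_\rho=B_\pi$, and so $\rho=\pi$. Exchanging the two priors completes the proof. ∎

Since $uu'U\cdot U'\le|uU+u'U'|^2/4$, we also have
$$
\int e^{-\lambda^2/4}\,d\mu_\pi\le4 . \tag{S5}
$$
In particular, $\mu_\pi$ is finite on bounded sets.

**Lemma 4 (Truncation).** *Under the assumptions of Theorem 4.2, there is a constant $A_1$ such that $a_\pi(\lambda)\le\lambda^{A_1}e^{-\lambda^2/4}$ for large $\lambda$. For fixed $\delta\in(0,1/3)$ and all large $T$,*
$$
E_\lambda e_T\le e^{-\delta^2T^2/4}\,v(\lambda),\qquad 0\le\lambda\le2(1-2\delta)T .
$$

*Proof.* Let $r=y$ when $p=1$ and $r=\sqrt y$ when $p=2$. On $(0,\infty)$, the null density of $r$ is proportional to $r^{k-1}e^{-r^2/2}$. For some $c>0$,
$$
c(1+\lambda r)^{-k}e^{\lambda r-\lambda^2/2}\le L_\lambda\le e^{\lambda r-\lambda^2/2}.
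$$
The upper bound holds for all $r$. The lower bound holds for $r>0$, by restricting (1) to the event $U\cdot x/r\ge1-1/(1+\lambda r)$.

If $r\ge S$ and $S\le\lambda\le S+1$, then $\lambda r-\lambda^2/2\ge Sr-S^2/2-1/2$. The tail assumption therefore gives constants $A$ and $S_0$ such that
$$
B_{S+1}\ge r^{-A}e^{Sr-S^2/2}\qquad\text{for } r\ge S\ge S_0 . \tag{S6}
$$
Taking $S=r$ shows that $r^{-A}e^{r^2/2}\le B\le e^{r^2/2}$ for $r\ge S_0$.

Now use the identity $\lambda r-\lambda^2/2-r^2=-\lambda^2/4-(r-\lambda/2)^2$. It gives
$$
a_\pi(\lambda)\le e^{\lambda S_0-\lambda^2/2}+O(1)\,e^{-\lambda^2/4}\int_{S_0}^\infty r^{A+k}e^{-(r-\lambda/2)^2}dr,
$$
which proves the first claim. For large $r$ we have $w\ge1/(4B)\ge e^{-r^2/2}/4$. Integrating over $\lambda/2\le r\le\lambda/2+1$ gives
$$
v(\lambda)\ge c'(1+\lambda)^{-2k}e^{-\lambda^2/4} \tag{S7}
$$
for large $\lambda$. Since $v$ is positive and continuous, this holds for all $\lambda\ge0$ with a smaller $c'>0$.

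Let $S=(1-\delta)T$. The ratio $(B-B_T)/B$ increases in $r$. At $r=S$ it is at most
$$
S^Ae^{TS-T^2/2-S^2/2}=S^Ae^{-\delta^2T^2/2}.
$$
Hence $e_T\le2S^Ae^{-\delta^2T^2/2}\,w$ on $\{r\le S\}$ for large $T$.

On $\{r>S\}$, use $e_T\le1/B_{S+1}$ and (S6), and write $r=S+u$. The exponent in the integral for $E_\lambda[e_T1\{r>S\}]$ is
$$
\lambda r-\frac{\lambda^2}2-\frac{r^2}2-Sr+\frac{S^2}2=-\frac{\lambda^2}4-\Big(S-\frac\lambda2\Big)^2-u(2S-\lambda)-\frac{u^2}2 .
$$
Because $S-\lambda/2\ge\delta T$, the integral is $O(T^{A+k})\,e^{-\lambda^2/4-\delta^2T^2}$. Combining the two regions and using (S7) proves the second claim. ∎

**Proof of Theorem 4.2.** Fix $\delta\in(0,1/3)$, and note that $\eta(T)\sim(C/\nu)T^{-\nu}$.

*Upper bound.* Define $\mu_T$ by (3), with $\pi$ restricted to $(0,T]$. As in (S4), $(1+B_T)^2=\int L_\lambda\,d\mu_T$. The total mass of $\mu_T$ is at most $3+e^{T^2}$, and $\mu_T(I)\uparrow\mu_\pi(I)\in(0,\infty)$. For every prior $\rho$,
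$$
\int a_\rho\,d\mu_T\ge E_0[2(1+B_T)-(1+B_\rho)]=2-2\eta(T),\qquad
\int a_\pi\,d\mu_T\le E_0[1+B_T]=2-\eta(T).
$$
If $\rho$ is allowed in the definition of $G(\varepsilon)$, then $a_\pi-a_\rho+\varepsilon\ge0$ on $[0,\infty)$. Integrating this function against $\mu_T$ gives
$$
G(\varepsilon)\,\mu_T(I)\le\eta(T)+\varepsilon\,(3+e^{T^2}).
$$
Take $T=(1-\delta)\sqrt{\log(1/\varepsilon)}$, so that the last term is $o(\eta(T))$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives the upper bound in (6).

*Lower bound.* By (S4), every step function satisfies
$$
Mg=E_0\big[(1+B)^2w\,(\bar g-Q_0\bar g)\big]=\int v\,\ell\,Kg\,d\mu_\pi .
$$
Thus $Kg>0$ implies $Mg>0$, and Lemma 2 applies. By (S4), the measure $\zeta=\lambda^pe^{-\lambda^2/2}\mu_\pi$ satisfies (5). By (S5) and (P3), it is the only measure that does.

Choose a continuous function $h\ge1_I$, with compact support in $(0,\infty)$, such that $\int h\,d\mu_\pi<\mu_\pi(I)+\delta$. Let $H=h/(v\ell)$. Then $\int(H/\theta)\,d\zeta=\int h\,d\mu_\pi$. Lemma 2 therefore gives a step function $g$ with
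$$
Kg>H,\qquad 0<Mg<\mu_\pi(I)+\delta .
$$
Choose $u_1$ with $u_1Mg>\mu_\pi(I)+\delta$, and set
$$
\mathcal S=\{ug:1\le u\le u_1\},\quad T=\frac{\sqrt{\log(1/\varepsilon)}}{1-3\delta},\quad \Lambda=2(1-2\delta)T,\quad \gamma=\frac{\eta(T)}{\mu_\pi(I)+\delta}.
$$
Since $\gamma$ is of order $T^{-\nu}$, Lemma 4 verifies the hypotheses of Lemma 3.

By property (iii), the mass of $\rho_{ug}$ is below one at $u=1$ and above one at $u=u_1$ when $\varepsilon$ is small. Some intermediate $u$ therefore gives a prior $\rho$. By (i) and (ii), $a_\rho(0)=a_\pi(0)$, $a_\rho<a_\pi$ on $(0,\Lambda]$, and $a_\pi-a_\rho>\gamma$ on $I$. For $\lambda>\Lambda$ and small $\varepsilon$, (P1) and Lemma 4 give
$$
a_\rho(\lambda)\le a_\rho(\Lambda)\le a_\pi(\Lambda)\le\Lambda^{A_1}e^{-(1-2\delta)^2T^2}\le\varepsilon .
$$
Thus $a_\rho\le\max(a_\pi,\varepsilon)$ and $G(\varepsilon)\ge\gamma$. Letting $\varepsilon\to0$ and then $\delta\to0$ completes the proof. ∎

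### $t$ and $F$ tests

**Proof of Theorem 3.2.** Suppose that (5) holds. Then $(1+B_\pi)^2=s_0+\int\tilde L_\lambda\,d\zeta$. The functions $\tilde L_\lambda$ are uniformly bounded for $\lambda\le1$ and are at least $-1$ for $\lambda>1$, so Tonelli's theorem applies.

If $\rho$ satisfies (2), then $a_\rho(0)=a_\pi(0)$. Hence
$$
E_0\Big[\frac{\tilde L_\lambda}{1+B_\rho}\Big]\le E_0\Big[\frac{\tilde L_\lambda}{1+B_\pi}\Big]
$$
for $\lambda>0$, and by continuity for $\lambda=0$. Integrating against $\zeta$ gives $E_0[(1+B_\pi)^2/(1+B_\rho)]\le2$. By (S1), $\rho=\pi$.

Now suppose that (5) fails and that $\pi$ has a positive density. By Lemma 2, some step function $g_1$ has $Kg_1>0$ and $Mg_1<0$. Apply Lemma 3 to the segment from $g_1$ to $g_*$, with $H=0$ and $T=\Lambda=\infty$. For small $\gamma$, the mass of $\rho_g$ is below one at $g_1$ and above one at $g_*$. Some $\rho_g$ is therefore a prior. By (i) and (ii) it strictly improves on $\pi$, and it has the stated form. ∎

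**Proof of Theorem 3.3.** For constant $\sigma$, multiplying the density of $\sigma S$ by $e^{-\lambda^2/2}$ changes only its scale and its total mass. After changing the law of $\sigma$, we may therefore write
$$
B_\pi=A\,Ee^{X\cdot x},\qquad X=\sigma SRU,\qquad A=\int e^{-\lambda^2/2}\,d\pi .
$$
Let $X'=\sigma'S'R'U'$ be an independent copy of $X$. It suffices to show that $X+X'$ has the law of $\Theta RU$ for some $\Theta\ge0$ independent of $(R,U)$. In that case $B_\pi^2=A^2E[e^{\Theta^2/2}L_\Theta]$. Then $(1+B_\pi)^2=\int L_\lambda\,d\mu$ for a measure $\mu\ge0$, and (5) holds with $\zeta=\lambda^pe^{-\lambda^2/2}\mu$.

By the beta–gamma identity, $\chi_{d'}$ is a scale mixture of $\chi_{d''}$ whenever $d'\le d''$. There are two cases.

Suppose that $2d\le N$. The radius $(S^2+S'^2)^{1/2}$ is $\chi_{2d}$ and is independent of the direction of $(S,S')$. Hence $X+X'$ is a $\chi_{2d}$ variable times an independent vector, which is nonnegative when $p=1$ and rotation invariant when $p=2$. Since $\chi_{2d}$ is a scale mixture of $R\sim\chi_N$, the representation follows.

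Otherwise $N/2<d\le k$, which can happen only for an $F$ test. Then $SU$ is a scale mixture of $N(0,I_k)$, and so are $X$ and $X+X'$. A $N(0,I_k)$ vector has the law of $\chi_kU$, and $k\le N$, so the representation again follows. ∎

**Proof of Theorem 4.1.** By Theorem 3.2, it suffices in each case to show that (5) fails. Let $f$ be the density of $\lambda R$ when $\lambda$ is given the finite measure $e^{-\lambda^2/2}\pi$. In the one-sided $t$ test, $B_\pi(y)=\int e^{uy}f(u)\,du$ for $|y|<1$, so $f$ has an exponential moment. Writing $s_j^+$ for the sequence of this test,
$$
s^+_j\,ER^j=\int_0^\infty u^j\,(2f+f*f)(u)\,du,\qquad j\ge1. \tag{S8}
$$

*Part (a).* The density of $R$ is $C_mr^me^{-r^2/2}$. Hence $f(u)=u^m\phi(u^2)$, where
$$
\phi(s)=C_m\int\lambda^{-m-1}e^{-s/(2\lambda^2)}e^{-\lambda^2/2}\,d\pi .
$$
Let $J=m/2+1$, which is odd. The moment assumption gives $\phi\in C^J[0,\infty)$. A change of variables shows that $(2f+f*f)(u)=u^m\Psi(u^2)$, where
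$$
\Psi(s)=2\phi(s)+s^{(m+1)/2}\int_0^1b^m(1-b)^m\,\phi(sb^2)\,\phi\big(s(1-b)^2\big)\,db .
$$
The integral belongs to $C^J[0,\infty)$ and is positive at zero. The $J$th derivative of $s^{(m+1)/2}$ is a positive multiple of $s^{-1/2}$, while its lower derivatives are bounded near zero. Therefore
$$
\Psi^{(J)}(s)\to+\infty\qquad\text{as }s\downarrow0. \tag{S9}
$$

Suppose that (5) holds, and put
$$
\Psi_1(s)=C_m\int_{(0,\infty)}\lambda^{-m-2}e^{-s/(2\lambda^2)}\,d\zeta .
$$
By (S8) for $j\ge2$, the measures $u^{m+2}\Psi(u^2)\,du$ and $u^{m+2}\Psi_1(u^2)\,du$ have the same moments. The first has an exponential moment, so $\Psi=\Psi_1$ on $(0,\infty)$ by (P3) and continuity. But $\Psi_1$ is the Laplace transform of a positive measure, so its odd derivatives are nonpositive. This contradicts (S9).

*Reduction for parts (b) and (c).* By the Cauchy–Schwarz inequality, (5) implies $s_j^2\le s_is_l$ whenever $i+l=2j$ and $i,l\ge1$. For the $F$ test we will find such indices with
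$$
s_j^2>4s_is_l . \tag{S10}
$$
This also settles the one-sided $t$ test. Indeed, for the $F_{1,m}$ test,
$$
s_j\,ER^{2j}=2\int u^{2j}f(u)\,du+\iint\frac{(u+u')^{2j}+(u-u')^{2j}}2\,f(u)f(u')\,du\,du' .
$$
Comparison with (S8) gives $s_j\le s^+_{2j}\le2s_j$. Thus (S10) implies $(s^+_{2j})^2>s^+_{2i}s^+_{2l}$.

For the $F$ test, let $\alpha_j=\int\lambda^{2j}e^{-\lambda^2/2}\,d\pi$ and $b_j=c_j\alpha_j$. Then
$$
c_js_j=2b_j+\sum_{i=0}^jb_ib_{j-i},\qquad j\ge1. \tag{S11}
$$

*Part (b).* As $d\to\infty$, $\pi$ converges weakly to $\delta_{\lambda_1}$. For each $j$, therefore, $s_j$ converges to
$$
s_j^\infty=\lambda_1^{2j}\Big\{2e^{-\lambda_1^2/2}+e^{-\lambda_1^2}\sum_{i=0}^j\binom ji\frac{W_iW_{j-i}}{W_j}\Big\},\qquad W_j=\frac{(N/2)_j}{(k/2)_j}\asymp(1+j)^{m/2}.
$$
The sum is at most $2^jW_j$, and the terms with $j/4\le i\le3j/4$ give a lower bound of the same order. Hence $s^\infty_j\asymp(2\lambda_1^2)^jj^{m/2}$, and
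$$
\frac{(s^\infty_j)^2}{s^\infty_1\,s^\infty_{2j-1}}\asymp j^{m/2}\to\infty .
$$
Fix $j$ for which this ratio exceeds 4. Then (S10) holds for all large $d$.

*Part (c).* We first show that
$$
\frac{\alpha_{j-1}\alpha_{j+1}}{\alpha_j^2}\le1+\frac1{d/2-j-1},\qquad 1\le j<d/2-1. \tag{S12}
$$
For $\sigma\chi_d$, the left side equals $1+1/(d/2+j-1)$. For the inverse-moment prior, let $r_j=\alpha_j/\alpha_{j-1}$, which increases in $j$ by the Cauchy–Schwarz inequality. Integrating the derivative of $u^{j-d/2}e^{-u/2-\tau/u}$ over $(0,\infty)$ gives $\tau/r_j=d/2-j+r_{j+1}/2$. Hence
$$
\frac{r_{j+1}}{r_j}=\frac{d/2-j+r_{j+1}/2}{d/2-j-1+r_{j+2}/2}\le1+\frac1{d/2-j-1},
$$
which is (S12).

We also have $c_{j-1}c_{j+1}/c_j^2\le j/(j+1)$. With (S12), this gives $b_{j-1}b_{j+1}\le b_j^2$ for $1\le j\le d/4-1/2$. Consequently $b_ib_{2j-i}\le b_j^2$ when $2j\le d/4$, and (S11) yields
$$
b_j^2\le c_{2j}s_{2j}\le(2/b_0+2j+1)\,b_j^2 .
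$$
For $d\ge5$, both families satisfy $\int\lambda^2\,d\pi\le2\lambda_1^2$. Jensen's inequality then gives $b_0\ge e^{-\lambda_1^2}$.

Put $\varphi_j=\log\{\alpha_j^2(N/2)_j^2/(N/2)_{2j}\}$. By Stirling's formula,
$$
\log(b_j^2/c_{2j})=\varphi_j+j\log16+O\{\log(j+2)\},
$$
with a constant depending only on $k$. By (S12),
$$
\varphi_{j+1}-2\varphi_j+\varphi_{j-1}\le\frac2{d/2-j-1}+\frac2{N/2+j-1}-\frac4{N/2+2j+1}.
$$
For $1\le j\le3\delta N$, the right side multiplied by $N$ is at most
$$
\frac4{\kappa-6\delta}+4-\frac8{1+12\delta}+o(1).
$$
Since $\kappa>1$, there are $\delta\in(0,1/24)$ and $c>0$, depending only on $\kappa$, for which this is at most $-c$ when $N$ is large.

Let $J=\lfloor\delta N\rfloor$, so that $6J\le d/4$. Summing the second differences gives $2\varphi_{2J}-\varphi_J-\varphi_{3J}\ge cJ^2/N$. Therefore
$$
\log\frac{s_{4J}^2}{s_{2J}\,s_{6J}}\ge\frac{cJ^2}N-2\lambda_1^2-O(\log N).
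$$
With $\omega_0^2=c\delta^2/4$, the right side tends to infinity with $N$, uniformly over $d\ge\kappa N$ and $\lambda_1\le\omega_0\sqrt N$. Thus (S10) holds for all $m\ge m_0$. ∎
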